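# Probably Near-Optimal Roadmaps Have a Tight Worst-Case Size in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based roadmaps are known to return, after finite computation, a path within a factor $1+\delta$ of the shortest path of clearance $\epsilon$. This work determines how small a roadmap with this guarantee can be. The setting is the unit cube of fixed dimension $d\ge2$, with Euclidean length, small $\epsilon$ and $0\le\delta\le1$. The roadmap is built before the query, whose endpoints are then joined to it by straight segments. With $\lambda=\min\{\delta^{-1/2},1/\epsilon\}$, the optimal number of edges in the worst-case environment is $\Theta(\epsilon^{-d}\lambda^{d-2})$, and the optimal total edge length is $\Theta(\epsilon^{1-d}\lambda^{d-1})$. The lower bounds hold even if the planner knows the obstacles and only has to succeed with constant probability. The matching roadmap answers all feasible queries, and in the plane its size bound is $O(\epsilon^{-2})$ for every $\delta$. Choosing candidate edges without looking at the obstacles costs an extra factor $\Theta(1+\log\lambda)$ in the plane, and only a constant factor in higher dimension.

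## 1 Background

Roadmap planners such as PRM preprocess a configuration space into a graph that answers many queries (Kavraki et al., 1996). PRM\* converges to optimal paths using $O(n\log n)$ edges on $n$ samples (Karaman and Frazzoli, 2011). The memory this requires motivated roadmap spanners, which give up some path quality for a smaller graph (Marble and Bekris, 2013; Dobson and Bekris, 2014).

Dobson, Moustakides and Bekris (2014) gave a finite-time guarantee for these methods, called *probabilistic near-optimality*. They place hyperballs at spacing $\epsilon$ along the shortest path of clearance $\epsilon$, and estimate the length of the path through one sample per ball. With balls of radius $\epsilon/2$, their estimate applies to errors $\delta>\frac{d-1}{4(d+2)}$. Shrinking the balls reaches smaller errors with roughly $\epsilon^{-d}\delta^{-d}$ edges. They ask for less conservative bounds, sparser structures and non-Euclidean extensions.

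Tsao, Solovey and Pavone (2020) obtained the guarantee deterministically from $O((\epsilon\delta)^{-d})$ samples, which gives $O(\epsilon^{-d}\delta^{-2d})$ edges. (Their notation exchanges $\epsilon$ and $\delta$.) They also showed that $\Omega(\epsilon^{-d})$ samples are needed to find any path. Dayan et al. (2021) and Panasoff and Solovey (2025) improved the dimension-dependent constants, and the latter proposed edge length as the measure of collision-checking cost. None of these works gives a lower bound for general roadmaps that grows as $\delta$ decreases.

The closest lower bounds concern point sets without obstacles. There, Steiner $(1+\delta)$-spanners need about $\delta^{-(d-1)/2}$ edges per point (Le and Solomon, 2019; Bhore and Tóth, 2021). That bound does not transfer to roadmaps, because a query may be joined to anything it sees, and its answer is only compared with paths that have clearance.

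With $\lambda=\min\{\delta^{-1/2},1/\epsilon\}$ and $d$ fixed, this work contributes the following:

- In an explicit environment, every roadmap that is near-optimal with constant probability has $\Omega(\epsilon^{-d}\lambda^{d-2})$ edges, of total length $\Omega(\epsilon^{1-d}\lambda^{d-1})$ (Thm. 1).
- Every environment has a roadmap on $O(\epsilon^{-d})$ vertices that attains both bounds (Thm. 2). The dependence of the edge count on the error thus falls from $\delta^{-d}$ or $\delta^{-2d}$ to $\delta^{-(d-2)/2}$, and it stops growing at $\delta=\epsilon^2$.
- In the plane, a planner that fixes its candidate edges without looking at the obstacles needs $\Theta(\epsilon^{-2}(1+\log\lambda))$ of them (Thm. 3).

Several tools are borrowed. Counting nearly parallel edges inside a thin ellipsoid is the method of Bhore and Tóth. The multiscale edges resemble the beamlets of Donoho and Huo (2002) and the portals of Arora (1998). Subdividing a curve until it is flat follows Jones (1990). Section 3.4 is a vector form of taut-string duality (Davies and Kovac, 2001). Bounds on length in terms of displacement and turning appear in Cohen-Steiner and Edelsbrunner (2007), and counting by the measure of rays is standard in integral geometry (Santaló, 1976).

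## 2 Problem Setup

Fix $d\ge2$. The positive constants $c,C$, which may change from line to line, and all asymptotic notation depend only on $d$. Throughout,

$$0<\epsilon\le2^{-12},\qquad 0\le\delta\le1,\qquad \lambda=\min\{\delta^{-1/2},\,1/\epsilon\}.$$

Thus $1\le\lambda\le1/\epsilon$ and $\delta\le\lambda^{-2}$.

An *environment* is an open set $\mathcal C_{\rm free}\subseteq(0,1)^d$, with obstacles $\mathcal C_{\rm obs}=\mathbb R^d\setminus\mathcal C_{\rm free}$. The *clearance* of a point or path is its distance to $\mathcal C_{\rm obs}$. A query $(s,t)$ is *feasible* if a path of finite length and clearance at least $\epsilon$ joins $s$ to $t$. By compactness a shortest such path exists. Its length is denoted $I^*_\epsilon$.

**Defn. 1 (Roadmap).** A roadmap is a finite graph $G=(V,E)$ whose vertices are points and whose edges are segments in $\mathcal C_{\rm free}$. Its total edge length is $W(G)$. To answer a query, $s$ and $t$ may be joined to each other and to vertices by collision-free segments, called *connections*. These are not counted in $E$. The roadmap *serves* a feasible query if the resulting graph has a path from $s$ to $t$ of length at most $(1+\delta)I^*_\epsilon$.

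Probabilistic near-optimality with confidence $P$ implies that each feasible query is served with probability at least $P$.

**Defn. 2 (Oblivious planner).** A planner is oblivious if it draws a finite *candidate graph* in $[0,1]^d$ from a distribution that does not depend on the environment, and then deletes the colliding vertices and edges.

Polygonal paths $\eta:[0,T]\to\mathbb R^d$ are parametrized by arc length, with unit tangent $u$. For an interval $J\subset\mathbb R$, the *turning* $\kappa(J)$ is the sum of $|u(\tau+)-u(\tau-)|$ over the corners $\tau\in J$. The total turning is $K=\kappa([0,T])$. A directed segment $e$ is also treated as a vector, with direction $\hat e$.

## 3 Derivation

Section 3.1 gives an estimate used by both bounds. Sections 3.2 and 3.3 derive the lower bound, and Sections 3.4 to 3.7 construct the matching roadmap. Section 3.8 treats oblivious planners.

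### 3.1 Deriving the cost of perturbing a path

Let $\eta$ be a polygonal path. Take $0=\tau_0<\dots<\tau_m=T$ and put $a_j=\tau_j-\tau_{j-1}$. Let $p_j=\eta(\tau_j)+w_j$, where $|w_j|\le\beta$ and $w_0=w_m=0$. The mean tangents

$$v_j=\frac{\eta(\tau_j)-\eta(\tau_{j-1})}{a_j}=\int_0^1u(\tau_{j-1}+\mu a_j)\,d\mu$$

satisfy $|v_j|\le1$. They also satisfy $\sum_j|v_{j+1}-v_j|\le K$, since the integrands do for almost every $\mu$. The inequality $|x|\le(|x|^2+a_j^2)/(2a_j)$ gives

$$|p_j-p_{j-1}|\le a_j+v_j\cdot(w_j-w_{j-1})+2\beta^2/a_j .$$

By summation by parts, the middle terms add up to at most $\beta K$.

Next, split the $j$-th arc at a fraction $\mu$ of its length, and let $v',v''$ be the mean tangents of the two parts. The splitting point is at distance $\mu(1-\mu)a_j|v'-v''|$ from the corresponding point of the chord. Moreover, $|v'-v''|$ is at most $2$ and at most the turning of the arc. This proves:

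**Lemma 1 (Perturbed path).** *The polygon $p_0\dots p_m$ has length at most*

$$T+\beta K+2\beta^2\sum_j 1/a_j .$$

*Every point of its $j$-th segment is within $\beta+\frac{a_j}{2}\min\{1,\kappa([\tau_{j-1},\tau_j])\}$ of $\eta$.*

### 3.2 Constructing a hard environment

The aim is to block long connections while keeping optimal paths almost straight. Let $64\epsilon\le L\le1/64$. The *grating of spacing $L$* has a wall in each hyperplane $x_1=kL$, $k\in\mathbb Z$. Wall $k$ is an obstacle except for the slits

$$\operatorname{dist}(x_2,\ c_k+16\epsilon\mathbb Z)<2\epsilon,\qquad c_k=\begin{cases}0&k\text{ even},\\4\epsilon&k\text{ odd}.\end{cases}$$

The rest of the open cube is free.

Suppose a free segment meets three consecutive walls, at second coordinates $y_{k-1},y_k,y_{k+1}$. Collinearity gives $y_{k-1}-2y_k+y_{k+1}=0$. The slits force this expression to lie at distance less than $8\epsilon$ from $8\epsilon+16\epsilon\mathbb Z$, which is a contradiction. Hence every free segment has $x_1$-extent less than $3L$.

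The *random query* takes $s$ uniformly from

$$S=\{x\in[\tfrac14,\tfrac12]^d:\operatorname{dist}(x_1,L\mathbb Z)\ge L/4\},$$

a set of volume at least $c$. It sets $t=s+(10L,y)$, where $y$ is independent of $s$ and uniform in $[0,L]^{d-1}$.

The segment $st$ crosses ten walls. Move each crossing point by at most $8\epsilon$ in the $x_2$ direction, to the middle of a slit. The resulting polygon has eleven pieces, each of $x_1$-extent at least $L/4$. The move changes the slope $dx_2/dx_1$ by at most $32\epsilon/L\le\frac12$, so this slope stays in $[-1,1]$.

A point of the polygon at distance $r$ from the hyperplane of a wall therefore has its second coordinate within $r$ of the middle of the slit used in that wall. Its distance to the solid part of the wall is at least $\max\{r,2\epsilon-r\}\ge\epsilon$. The uncrossed walls and the boundary of the cube are also farther than $\epsilon$. Lemma 1, applied to the segment $st$ with $\beta=8\epsilon$, bounds the length of the polygon.

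**Lemma 2 (Grating).** *In the grating of spacing $L$, every free segment has $x_1$-extent less than $3L$. The random query is always feasible, and $I^*_\epsilon\le|t-s|+C\epsilon^2/L$.*

### 3.3 Deriving the lower bound

Fix a roadmap $G$ in the grating, and assume $\delta\le(64\epsilon/L)^2$. Write $R=|t-s|\le CL$ and $u=(t-s)/R$. Suppose the query is served. By Lemma 2, the graph has a simple path from $s$ to $t$ of length at most $R+B\epsilon^2/L$, where $B$ depends only on $d$.

**A served query needs many aligned edges.** Summing over the directed segments of the path gives

$$\sum_e\tfrac12|e|\,|\hat e-u|^2=\sum_e(|e|-e\cdot u)\le B\epsilon^2/L .$$

Call $e$ *aligned* if $|\hat e-u|^2\le2B\epsilon^2/L^2$. The segments that are not aligned have total length at most $L$. The path advances $10L$ in $x_1$, and its two connections account for less than $6L$. Its aligned roadmap edges therefore have total length at least $3L$.

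The path lies in the ellipsoid $|p-s|+|p-t|\le R+B\epsilon^2/L$. The minor semi-axes of this ellipsoid are $\frac12\sqrt{(R+B\epsilon^2/L)^2-R^2}=O(\epsilon)$. So there is a constant $C_0=C_0(d)$ such that each aligned edge of the path

- has length at most $C_0L$, and
- has its tail within $C_0L$ of $s$ and within $C_0\epsilon$ of the line $st$.

Call any aligned directed edge with these two properties *useful* for the query.

**A fixed edge is rarely useful.** Alignment depends only on $y$. The directions that occur have $u_1\ge c$, and on them the map $u\mapsto y=10L(u_2,\dots,u_d)/u_1$ is $CL$-Lipschitz. Alignment thus confines $y$ to a set of diameter $C\epsilon$, which has probability at most $C(\epsilon/L)^{d-1}$. Given $y$, the condition on the tail confines $s$ to a cylinder of volume $CL\epsilon^{d-1}$. A fixed directed edge is therefore useful with probability at most $C\epsilon^{2d-2}L^{2-d}$.

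Taking the expectation of the total length of the useful edges gives

$$3L\cdot\mathbb P(\text{served})\le C\epsilon^{2d-2}L^{2-d}\sum_{e\in E,\ |e|\le C_0L}|e| .$$

For a random roadmap, average this inequality over $G$.

**Lemma 3 (Length needed at one scale).** *Let $64\epsilon\le L\le1/64$ and $\delta\le(64\epsilon/L)^2$. Suppose a random roadmap in the grating is independent of the random query and serves it with probability at least $P$. Then*

$$\mathbb E\sum_{e\in E,\ |e|\le C_0L}|e|\ \ge\ cP\,\frac{L^{d-1}}{\epsilon^{2d-2}} .$$

Now take $L=L_*:=\min\{64\epsilon\lambda,1/64\}$. This value meets the hypotheses, and $L_*\ge\epsilon\lambda/64$. Lemma 3 then bounds the total length, and dividing by $C_0L_*$ bounds the number of edges.

For the vertices, take $L=64\epsilon$ instead. A served query needs a vertex within $C\epsilon$ of $s$, so $P\le C\epsilon^d\,\mathbb E|V|$.

**Thm. 1 (Lower bound).** *For all $\epsilon,\delta$ as in Section 2, there are an environment and a distribution of feasible queries with the following property. Every random roadmap that is independent of the query, and serves it with probability at least $P$, satisfies*

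$$\mathbb E|E|\ge cP\,\epsilon^{-d}\lambda^{d-2},\qquad \mathbb E\,W(G)\ge cP\,\epsilon^{1-d}\lambda^{d-1}.$$

*The roadmap may depend on the environment in any way. In a second environment of the same kind, $\mathbb E|V|\ge cP\epsilon^{-d}$.*

The derivation never uses that roadmap edges avoid the obstacles. It therefore also covers curved edges, which can be replaced by their chords, provided the connections remain straight.

### 3.4 Trading clearance for length

By Lemma 1, moving a path onto nearby samples has a cost proportional to its turning. The construction pays for this in advance by giving up some clearance. Put $\sigma=\epsilon/8$, and fix a feasible query with $s\ne t$.

Cut an optimal path into arcs of length at most $\sigma$. The inscribed polygon has length at most $I^*_\epsilon$ and clearance at least $7\epsilon/8$. Suppose an inner cut point has clearance greater than $9\epsilon/8$. Its two arcs then lie in a ball whose points all have clearance greater than $\epsilon$, so by optimality they form one segment. Deleting all such cut points leaves the polygon unchanged. Let $x_0=s,x_1,\dots,x_m=t$ be the remaining points.

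Consider

$$\Phi(y,u)=\sum_{i=1}^m u_i\cdot(y_i-y_{i-1})$$

subject to $y_0=s$, $y_m=t$, $|y_i-x_i|\le\sigma$ and $|u_i|\le1$. By the minimax theorem, a function that is affine in each of two arguments, on a product of compact convex Euclidean sets, has a saddle point. Let $(y,u)$ be one, with $y$ minimizing and $u$ maximizing. Let $\eta$ be the polygon $y_0\dots y_m$, of length $T$ and turning $K$.

Since $u$ maximizes, $\Phi(y,u)=T$, and $u_i$ is the direction of the $i$-th segment whenever that segment is nondegenerate. In particular, $K\le\sum_i|u_{i+1}-u_i|$. Summation by parts gives

$$\Phi(y,u)=\Phi(x,u)+\sum_{0<i<m}(y_i-x_i)\cdot(u_i-u_{i+1}).$$

Since $y$ minimizes, the last sum equals $-\sigma\sum_i|u_{i+1}-u_i|$. Also $\Phi(x,u)\le I^*_\epsilon$, and no point of the polygon has moved by more than $\sigma$. This proves:

**Lemma 4 (Taut path).** *Every feasible query has a polygonal solution $\eta$ of clearance at least $3\epsilon/4$, whose corners have clearance at most $2\epsilon$, and which satisfies*

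$$T+\sigma K\le I^*_\epsilon .$$

### 3.5 Deriving the spacing of the hyperballs

With equally spaced hyperballs, the last term of Lemma 1 is proportional to $T$. Here the spacing grows wherever $\eta$ is straight. From now until Section 3.7 ends, let

$$\beta=\epsilon/1000,\qquad h=\beta/\sqrt d,$$

and let $L$ be the number of the form $2^kh$ in $[2\sqrt d\,\epsilon\lambda,\ 4\sqrt d\,\epsilon\lambda)$.

For a closed interval $J$, let $3J$ be the concentric closed interval of three times the length. Call $J$ *bent* if

$$|J|\min\{1,\kappa(3J)\}>\sigma .$$

Starting from $[0,T]$, bisect every interval that is bent or longer than $L$. The process stops, because bent intervals are longer than $\sigma$. Call the final intervals *leaves*, and assume at least one bisection occurs. Every leaf is then longer than $\sigma/2$.

**Adjacent leaves.** Suppose $J,J'$ are adjacent leaves with $|J'|\le|J|/4$. The parent $Q$ of $J'$ satisfies $|Q|\le|J|/2$ and $3Q\subseteq3J$. Since $Q$ was bisected, $J$ would have been too. Adjacent leaves therefore differ in length by a factor of at most $2$.

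**Leaves with a bent parent.** Scan the bent dyadic subintervals of $[0,T]$ from shortest to longest. Select one whenever its triple is disjoint from the triples of those already selected. Every bent $Q$ then has $3Q\cap3Q_0\neq\emptyset$ for some selected $Q_0$ with $|Q_0|\le|Q|$. Their centers are within $3|Q|$, so each $Q_0$ accounts for at most seven intervals of each length. Hence

$$\sum_{Q\text{ bent}}\frac1{|Q|}\le14\sum_{Q_0}\frac1{|Q_0|}\le\frac{14}{\sigma}\sum_{Q_0}\kappa(3Q_0)\le\frac{14K}{\sigma}.$$

The children of $Q$ contribute at most $4/|Q|$ to the sum of $1/|J|$ over the leaves.

**Other leaves.** Any other leaf has a parent $Q$ that is longer than $L$ and not bent. There are at most $2T/L$ such leaves, and each contributes at most $2/L$. Such a parent has $\kappa(3Q)\le\sigma/L\le\frac12$, so its chord is longer than $L/2$. If $\lambda=1/\epsilon$, then $L/2\ge\sqrt d$, and no such chord fits in the cube. Otherwise $L\ge2\epsilon/\sqrt\delta$, and these leaves contribute at most $4T/L^2\le\delta T/\epsilon^2$.

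**Lemma 5 (Spacing).** *If $[0,T]$ is bisected, then adjacent leaves have lengths within a factor of $2$, and*

$$\sum_{\text{leaves }J}\frac1{|J|}\le\frac{56K}{\sigma}+\frac{\delta T}{\epsilon^2}.$$

### 3.6 Constructing the roadmap

Let $Z=h\mathbb Z^d\cap[0,1]^d$ and $A=4000d$. Call $h,2h,4h,\dots,L$ the *scales*. For $z\in Z$, let $\ell(z)$ be the largest scale of which some coordinate of $z$ is an integer multiple. The planner works as follows:

- For each $z\in Z$, it keeps one free sample $q(z)$ from the open ball of radius $h/2$ around $z$, if there is one.
- It attempts the edge $q(z)q(z')$ if its length is at most $A\min\{\ell(z),\ell(z')\}$.
- For a query, it attempts the segment $st$, and each connection from $s$ or $t$ to a vertex $q(z)$ at distance at most $A\ell(z)$.

Say that *coverage* holds if $q(z)$ exists for every $z\in Z$ of clearance at least $\epsilon/2$. For instance, one may take $q(z)=z$ for every free $z$.

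**Size.** There are $O(\epsilon^{-d})$ vertices. The lattice points with $\ell(z)\ge\ell$ lie on coordinate hyperplanes of spacing $\ell$. Since $\ell\le L=O(1)$, the cube contains $O(\ell^{-1}h^{1-d})$ of them. A ball of radius $O(\ell)$ contains $O((\ell/h)^{d-1})$ of them. The number of attempted edges with $\min\{\ell(z),\ell(z')\}=\ell$ is therefore

$$O\big(\epsilon^{-d}(\ell/\epsilon)^{d-2}\big),\tag{1}$$

and each has length $O(\ell)$. Summing over the scales, their total length is $O(\epsilon^{1-d}\lambda^{d-1})$. In the same way, a query attempts $O(\lambda^{d-1})$ connections.

**Choosing the vertices of a path.** Assume coverage, and take $\eta$ from Lemma 4. If $[0,T]$ is not bisected, the segment $st$ is within $\sigma$ of $\eta$ by Lemma 1. It is then free and serves the query. Otherwise, choose a time $\tau_J$ in the middle half of each leaf $J$ as follows.

If $|J|<\sqrt d\,\epsilon$, take the midpoint. If $|J|\ge\sqrt d\,\epsilon$, then $\kappa(3J)\le\sigma/|J|\le1/(8\sqrt d)$. Some coordinate $i$ of the tangent thus has constant sign and satisfies

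$$|u_i|\ge\frac{7}{8\sqrt d}\quad\text{on }J.\tag{2}$$

Let $\ell_J$ be the largest scale not exceeding $|J|/(4\sqrt d)$, so that $\ell_J>|J|/(8\sqrt d)$. Over the middle half of $J$, the coordinate $\eta_i$ changes by more than $\ell_J$. Choose $\tau_J$ there with $\eta_i(\tau_J)\in\ell_J\mathbb Z$.

Let $z_J$ be a lattice point nearest to $\eta(\tau_J)$. In the second case, it has the same $i$-th coordinate as $\eta(\tau_J)$. In both cases $q(z_J)$ exists, and

$$|q(z_J)-\eta(\tau_J)|\le\beta,\qquad \ell(z_J)\ge\frac{|J|}{1000d}.$$

Let $\pi$ be the polygon from $s$ through the points $q(z_J)$, in order, to $t$.

**The segments of $\pi$ are attempted.** By Lemma 5, a segment incident to $q(z_J)$ has length at most

$$3|J|+2\beta\le4|J|\le A\ell(z_J).\tag{3}$$

**They are free.** Each segment corresponds to an arc contained in one leaf or in two adjacent leaves. If $J$ is the longest of these, the arc lies in $3J$ and has length at most $2|J|$. Since $J$ is not bent, Lemma 1 places the segment within $\beta+\sigma$ of $\eta$. Its clearance is therefore at least $\epsilon/2$.

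**The path is short.** Both arcs ending at $\tau_J$ have length at least $|J|/4$, so $\sum_j1/a_j\le8\sum_J1/|J|$. Lemmas 1, 5 and 4 give

$$|\pi|\le T+\Big(\beta+\frac{896\beta^2}{\sigma}\Big)K+\frac{16\beta^2}{\epsilon^2}\,\delta T\le T+\sigma K+\delta T\le(1+\delta)I^*_\epsilon .$$

**Lemma 6 (Multiscale roadmap).** *Under coverage, the planner serves every feasible query. Its attempted edges obey (1) at each scale and have total length $O(\epsilon^{1-d}\lambda^{d-1})$. Each query attempts $O(\lambda^{d-1})$ connections.*

### 3.7 Finalizing the upper bound

For $d\ge3$, the sum of (1) over the scales already matches Thm. 1. For $d=2$, every scale contributes equally and a logarithm remains. This section removes it by pruning. The same argument gives a bound that adapts to the environment in every dimension.

Let $e=q(z)q(z')$ be an edge of length $a$. Retain it if $a\le A\epsilon$, or if all of the following hold:

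1. Its clearance is at least $\epsilon/2$.
2. Each of $z,z'$ has a coordinate, say the $i$-th, that is a multiple of a scale $\ell\ge a/A$ and for which $|\hat e_i|\ge1/(2\sqrt d)$.
3. Either $a\ge L/8$, or some $o\in\mathcal C_{\rm obs}$ lies within $20\epsilon$ of the line through $e$ and within $20a$ of the midpoint of $e$.

**The path $\pi$ survives.** Let $e$ be an edge of $\pi$ with $a>A\epsilon$, directed along $\pi$. Let it join the vertices of the leaves $J,J'$, where $|J|\ge|J'|$. Condition 1 was shown above. By (3), $a\le4|J'|$, so (2) applies to both leaves.

Put $b=|\tau_J-\tau_{J'}|\le2|J|$. Since $\kappa(3J)\le\sigma/|J|$, every tangent $u$ on $J\cup J'$ satisfies

$$|e-bu|\le b\sigma/|J|+2\beta\le\epsilon/2 .$$

Consequently,

$$|a-b|\le\epsilon/2,\qquad|\hat e-u|\le\epsilon/a.\tag{4}$$

Condition 2 follows from (2), (4) and the bound $\ell_J,\ell_{J'}\ge a/(32\sqrt d)$.

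For condition 3, suppose $a<L/8$. From $b\ge(|J|+|J'|)/4$ and (4), it follows that $|J|\le4a<L/2$. The parent of $J$ was therefore bisected because it is bent. So $\eta$ has a corner within parameter distance $4|J|\le16a$ of $\tau_J$.

Take the corner nearest to $\tau_J$ in parameter. The path is straight up to it, so the corner equals $\eta(\tau_J)+\xi u$, where $|\xi|\le16a$ and $u$ is a one-sided tangent at $\tau_J$. By (4), it is within $\beta+16\epsilon$ of the line through $e$. By Lemma 4, an obstacle point lies within $2\epsilon$ of the corner. This point satisfies condition 3.

**Assigning rays to retained edges.** There are $O(\epsilon^{-d})$ edges with $a\le A\epsilon$. To count the others, define the *free distance* from $x\in[0,1]^d$ in a unit direction $\theta$:

$$f(x,\theta)=\min\{\xi\ge0:\ x+\xi\theta\text{ has clearance at most }\epsilon/8\}.$$

Put $g=\min\{f,L\}$.

Fix a retained edge with $a>A\epsilon$. If $a\ge L/8$, let $o$ be its midpoint. Otherwise take $o$ from condition 3. Write points as $(x_\parallel,x_\perp)$, with origin at the midpoint and first axis $\hat e$. Orient $e$ so that $o_\parallel\ge0$. Let $S_e$ be the set of pairs $(x,\theta)$ such that

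$$-a/2\le x_\parallel\le-a/4,\qquad|x_\perp|\le\epsilon/8,$$

and the ray from $x$ in direction $\theta$ meets the ball of radius $\epsilon/8$ around $o$. Since $|x-o|\le21a$, the measure of $S_e$ is at least

$$c\,a\epsilon^{d-1}(\epsilon/a)^{d-1}=c\,\epsilon^{2d-2}a^{2-d}.$$

To reach the ball, such a ray advances at least $a/5$ along the axis and moves at most $21\epsilon$ across it. Hence

$$\theta_\parallel>0,\qquad|\theta_\perp|/\theta_\parallel\le105\,\epsilon/a.\tag{5}$$

For a distance $a/1000$, the ray therefore stays within $\epsilon/4$ of $e$. Condition 1 gives $f\ge a/1000$. If $o$ is an obstacle point, then $f\le22a$, and otherwise $L\le8a$. Together with $a\le AL$, this shows that $a/A\le g\le22a$ on $S_e$. Thus

$$\int_{S_e}g^{d-2}\,dx\,d\theta\ge c\,\epsilon^{2d-2}.\tag{6}$$

**Each ray is assigned to $O(1)$ edges.** Fix $(x,\theta)$, write $g=g(x,\theta)$, and suppose $(x,\theta)\in S_e$. Then $a=\Theta(g)$. By (5), the lattice point $z$ of either endpoint of $e$ lies within $O(g)$ of $x$, and within $O(\epsilon)$ of the line $x+\mathbb R\theta$.

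Let $i$ be the coordinate given by condition 2. Then $z_i$ is a multiple of the smallest scale that is at least $g/(22A)$, so it has $O(1)$ possible values. By (5), $|\theta-\hat e|\le150\epsilon/a\le1/(4\sqrt d)$, so $|\theta_i|\ge1/(4\sqrt d)$. Fixing $i$ and $z_i$ thus confines $z$ to a set of diameter $O(\epsilon)$, which contains $O(1)$ lattice points. There are $O(1)$ choices for each endpoint, and hence for $e$.

Summing (6) over the edges bounds their number by $C\epsilon^{2-2d}\int g^{d-2}\,dx\,d\theta$. Since $L=O(\epsilon\lambda)$, this yields the following theorem.

**Thm. 2 (Upper bound).** *Let $\epsilon,\delta$ be as in Section 2. In any environment, under coverage, the pruned roadmap serves every feasible query using $O(\lambda^{d-1})$ connection attempts. It satisfies*

$$|V|=O(\epsilon^{-d}),\qquad|E|=O(\epsilon^{-d}\lambda^{d-2}),\qquad W(G)=O(\epsilon^{1-d}\lambda^{d-1}).$$

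*More precisely, for a uniformly random point $x$ of the cube and direction $\theta$,*

$$|E|=O\Big(\epsilon^{-d}\Big(1+\mathbb E\big[\min\{f(x,\theta)/\epsilon,\ \lambda\}^{d-2}\big]\Big)\Big),$$

*where the expectation is read as $1$ when $d=2$.*

### 3.8 Extending the bounds to oblivious planners

With $q(z)=z$ and no pruning, the planner of Section 3.6 is oblivious. By (1), it has $O(\epsilon^{-d}\lambda^{d-2})$ candidate edges for $d\ge3$, and $O(\epsilon^{-2}(1+\log\lambda))$ for $d=2$. The first bound is optimal by Thm. 1.

For the second, let $d=2$. Let $H$ be the set of candidate edges of an oblivious planner that serves every feasible query, in every environment, with probability at least $P$. The distribution of $H$ is the same for all the gratings of spacing $L_j=64\epsilon\,2^j\le L_*$, $j\ge0$. There are at least $c(1+\log\lambda)$ of these. For each, Lemma 3 gives

$$\mathbb E\sum_{e\in H,\ |e|\le C_0L_j}\frac{|e|}{L_j}\ge cP\epsilon^{-2}.$$

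Sum over $j$. The contributions of any one edge form a geometric series with sum at most $2C_0$. Hence $\mathbb E|H|\ge cP\epsilon^{-2}(1+\log\lambda)$.

**Thm. 3 (Oblivious planners).** *Let $\epsilon,\delta$ be as in Section 2. Consider oblivious planners that serve every feasible query in every environment with probability at least $1/2$. The least expected number of candidate edges is*

$$\Theta\big(\epsilon^{-2}(1+\log\lambda)\big)\ \text{ for }d=2,\qquad\Theta\big(\epsilon^{-d}\lambda^{d-2}\big)\ \text{ for }d\ge3 .$$

The walls of a grating have volume zero, so almost surely no uniform sample is rejected. The lower bound therefore applies to the edges attempted by both the radius and the $k$-nearest versions of PRM\*.

## 4 Using the Bounds in Practice

### 4.1 Deriving a stopping criterion

Draw $n$ independent uniform samples from $\mathcal C_{\rm free}$, and let $V_d$ be the volume of the unit ball. Each ball required for coverage is free. By a union bound, coverage fails with probability at most $|Z|\exp\big(-nV_d(h/2)^d/|\mathcal C_{\rm free}|\big)$.

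**Corr. 1 (Iteration limit).** *Let $0<P<1$. The conclusions of Thm. 2 hold with probability at least $P$ once*

$$n\ge\frac{|\mathcal C_{\rm free}|}{V_d(h/2)^d}\,\ln\frac{(1+1/h)^d}{1-P},\qquad h=\frac{\epsilon}{1000\sqrt d}.$$

The criterion covers all queries at once and needs no estimate of $I^*_\epsilon$.

### 4.2 The best error for $O(n\log n)$ edges

Dobson, Moustakides and Bekris work with $O(n\log n)$ edges and clearance of order $(\log n/n)^{1/d}$. Let $\epsilon=(\gamma\ln n/n)^{1/d}$, where $\gamma=\gamma(d)$ is large enough that coverage has probability at least $1-1/n$ for large $n$. Then $\epsilon^{-d}=\Theta(n/\log n)$, and the edge budget corresponds to $\lambda^{d-2}=O(\log^2n)$. Thms. 1 and 2 give:

**Corr. 2 (Best error).** *At this clearance, for large $n$ and confidence $1/2$, the least error that roadmaps with $O(n\log n)$ edges can guarantee in all environments is*

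$$\delta=\Theta\big((\log n)^{-4/(d-2)}\big)\qquad(d\ge3).$$

*For every $d\ge2$, guaranteeing $\delta=0$ takes $\Theta\big((n/\log n)^{2-2/d}\big)$ edges in the worst case. The upper bounds hold with probability at least $1-1/n$.*

Long edges are essential to these rates. If every edge has length $O(\epsilon)$, the bound on $W(G)$ in Thm. 1 forces $\Omega(\epsilon^{-d}\lambda^{d-1})$ edges at confidence $1/2$. A roadmap with fixed connection radius $2\epsilon$, or any spanner of it, thus loses at least a factor of order $\lambda$ in the worst case.

### 4.3 Non-Euclidean costs

Thm. 2 does not extend to arbitrary norms. Let $d\ge3$, measure path length in the $L_1$ norm, and keep Euclidean clearance. Use the grating of spacing $L=64\epsilon$, with $s$ uniform in $S$ and $t=s+(10L,5L,0,\dots,0)$.

The polygon of Section 3.2 now has slope $dx_2/dx_1\in[0,1]$. It has clearance at least $\epsilon$ and is monotone in every coordinate, so $I^*_\epsilon=15L$. The segment $st$ is blocked, so a serving path visits some vertex $v$. Its length is then at least $15L+2\sum_{i\ge3}|v_i-s_i|$.

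It follows that $|v_i-s_i|\le8\delta L$ for $i\ge3$, and $|v_i-s_i|\le30L$ for $i=1,2$. A fixed vertex meets these conditions with probability at most $C\epsilon^d\delta^{d-2}$.

**Corr. 3 ($L_1$ cost).** *For $d\ge3$ and $\delta>0$, a roadmap that is independent of this query and serves it with probability $P$ has $\mathbb E|V|\ge cP\epsilon^{-d}\delta^{-(d-2)}$. For $\delta=0$, no such finite roadmap serves it with positive probability.*

## 5 Discussion

For Euclidean length in fixed dimension, this work determines the worst-case numbers of vertices and edges, and the total edge length, of a near-optimal roadmap. One construction attains all three. Accepting a constant probability of failure saves only a constant factor. Knowing the obstacles saves a logarithmic factor in edges in the plane, and only a constant factor in the worst case in higher dimension.

The results have limits. The constants are large and grow quickly with $d$, and no simulations were run. Pruning requires distances to obstacles, and query connections can be much longer than $\epsilon$. The lower bound concerns a purely multiplicative guarantee and a graph stored before the query arrives. It does not bound the running time of single-query planners.

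Several questions remain open. An additive error of order $\epsilon$ may permit smaller roadmaps. The free-distance moment in Thm. 2 is only an upper bound for an individual environment, and a quantity that characterizes each environment would be useful. The optimal size for norms other than the Euclidean one is also not determined here.
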